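\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\HV}{HV}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Lower Bounds for Plug-in Expected Hypervolume Improvement\\ in Preferential Multi-Objective Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferential multi-objective Bayesian optimization searches for Pareto-optimal designs by asking which of $q$ designs is best in each of $m$ latent objectives. Astudillo et al.\ (2024) found that batch expected hypervolume improvement (qEHVI), with posterior means plugged in for the unobserved values, can perform worse than random sampling in this setting. They proved it inconsistent for one single-objective prior supported on four functions. We prove that it also fails under well-specified Gaussian priors with exact inference. For nondegenerate priors on a finite domain, and for Mat\'ern priors of a common smoothness on a cube, qEHVI almost surely never becomes certain that any design is Pareto-optimal, provided that the front has at least $q$ points and some design is strictly dominated. For $K$ independent standard Gaussian designs and fixed $m,q\ge2$, the probability that qEHVI ever shows $k$ distinct designs is at most $k^{-m+o(1)}$, uniformly in $K$. Under this prior, an infinite run is therefore only a constant factor more likely than one random draw to show a Pareto-optimal design, and its expected hypervolume is a fraction $\Theta((\log K)^{-m/2})$ of the expected optimum.
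\end{abstract}

\section{Introduction}

Preferential Bayesian optimization (PBO) optimizes objectives that can be accessed only through comparisons made by a decision-maker (DM). \citet{astudillo2024} extended PBO to several objectives. In their framework, the DM sees $q$ designs and names a winner for each objective, and the aim is to explore the Pareto front. They proposed dueling scalarized Thompson sampling (DSTS) and compared it with acquisition functions adapted from standard multi-objective optimization.

One of their findings is surprising. The adapted version of qEHVI, a leading method when objectives are observable, was their weakest benchmark and lost to uniform sampling. They support this finding with an instance on which qEHVI is not asymptotically consistent (their Theorem 3). That instance has one objective, a prior with four atoms, and an incumbent whose value is known exactly. It leaves open whether qEHVI fails under Gaussian priors, whether conflict between objectives matters, and how large the loss can be.

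We answer these questions by isolating a different mechanism. Comparisons are unchanged when a constant is added to an objective, so under the priors we study the level of each objective stays uncertain. A design on the estimated front then always appears able to improve on its own posterior mean. With one objective, this spurious improvement eventually occupies only one of the $q$ positions in a query. With several objectives, $q$ incomparable designs can occupy all of them, and the DM is asked questions whose answers are already known.

Our contributions are the following. All results concern exact posteriors with fixed hyperparameters, and they cover both joint and sequential greedy selection of a query.
\begin{itemize}
\item For nondegenerate Gaussian priors on finite domains, and for Mat\'ern priors of a common smoothness on cubes, we show that qEHVI is almost surely inconsistent whenever the front has at least $q$ points and some design is strictly dominated. No bounded choice of plug-in values or reference point avoids this, and the threshold $q$ cannot be lowered.
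\item For $K$ independent standard Gaussian designs and $m\ge2$, we show that qEHVI with posterior means plugged in shows a bounded expected number of distinct designs over an infinite run. The bound does not depend on $K$.
\item For the same prior, we determine up to constant factors the probability that it ever shows a Pareto-optimal design and the expected hypervolume it attains. Both have the same order as for a single random design, which is the worst order possible for any policy.
\end{itemize}

\section{Related work}

\subsection{Preference-based optimization}

The closest results are Theorem 4 of \citet{astudillo2023}, on the version of batch expected improvement proposed by \citet{siivola2021}, and its transfer to qEHVI by \citet{astudillo2024}. In their example the incumbent has zero variance and is never put in a query. Our mechanism is the reverse: the incumbents keep a positive variance and crowd out the other designs. To our knowledge, no earlier work proves that qEHVI fails under preference feedback with a Gaussian prior, or bounds how much it explores.

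The failure is not forced by the feedback. Thompson sampling has finite-time guarantees in single-objective PBO \citep{lazzaro2026}, and finite Pareto sets can be identified from Bradley--Terry comparisons \citep{shan2026}. \citet{cao2026} derive a lower bound from shift invariance in a different bandit model, where shifts change the optimal action. Here shifts leave the Pareto set unchanged.

Permanent commitment to a few alternatives is a classical feature of discounted bandits \citep{rothschild1974,banks1992}, where the committed alternative yields a real reward. Here repeating a design adds nothing to the hypervolume of the designs shown.

\subsection{Multi-objective optimization}

Expected hypervolume improvement goes back to \citet{emmerich2006}, and its batch form to \citet{daulton2020}. For noisy real-valued observations, \citet{daulton2021} observed empirically that plugging in posterior means produces clustered fronts. They proposed qNEHVI, which integrates over the unknown incumbent values. Our results show that under preference feedback the cost of plugging in can be permanent. Our first proof works with the limiting posterior, as do those of \citet{bect2019} and \citet{astudillo2024}.

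\section{Problem setting}

We use the framework of \citet{astudillo2024}.

\paragraph{Preferences} The design space $\X$ is a compact metric space, and $f=(f_1,\dots,f_m):\X\to\R^m$ is continuous. Inequalities between vectors, and sums of a vector and a scalar, are coordinatewise. A design $x$ is Pareto-optimal if no $x'$ has $f(x')\ge f(x)$ and $f(x')\ne f(x)$. These designs form the set $\X_f^*$, and $f(\X_f^*)$ is the Pareto front. A design is \emph{strictly dominated} if another design is strictly better in every objective.

\paragraph{Goal} We consider two goals: learning which designs lie in $\X_f^*$, and showing the DM designs of large hypervolume. For finite $A\subset\R^m$ and $r\in\R^m$, let
\[
\Dom(A)=\{u\in\R^m: u\le a\text{ for some }a\in A\},\qquad \HV(A,r)=\vol\{u\in\Dom(A):u\ge r\}.
\]

\paragraph{Feedback} In round $n$ the policy shows a query $X_n=(x_{n,1},\dots,x_{n,q})\in\X^q$, where $q\ge2$. The DM returns a winning position $w_{n,j}$ for each objective $j$. The first $n_0\ge1$ queries form an initial stage and are chosen independently of $f$. We write $S_n$ for the set of designs shown before round $n$, and $S_\infty=\bigcup_nS_n$.

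\section{Expected hypervolume improvement with latent objectives}

\subsection{Probabilistic model}

The objectives are independent Gaussian processes with continuous paths. Given $f$, the query and the past, the winners are independent across objectives, with
\begin{equation}\label{eq:lik}
\prob(w_{n,j}=i\mid f,X_n)=\frac{\exp(f_j(x_{n,i})/\lambda_j)}{\sum_{i'=1}^q\exp(f_j(x_{n,i'})/\lambda_j)}
\end{equation}
for known $\lambda_j>0$. Let $\F_n$ be generated by $X_1,\dots,X_n$ and the responses before round $n$. We write $\prob_n$, $\E_n$ and $\Var_n$ for conditioning on $\F_n$, $p_n$ for the posterior law of $f$, and $\mu_n=\E_nf$. Our first theorem uses the following condition.

\begin{assumption}\label{ass}
The reproducing kernel Hilbert spaces of the $m$ priors consist of the same set of functions $H$. This set contains the constants, and for each nonempty open $O\subset\X$ it contains a nonzero function that vanishes outside $O$.
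\end{assumption}

The assumption holds when $\X$ is finite and the covariance matrices are nonsingular. It also holds for Mat\'ern kernels on $[0,1]^d$ with a common smoothness $\nu$ and arbitrary length scales and variances, since $H$ is then the Sobolev space of order $\nu+d/2$.

\subsection{Sampling policy}

\paragraph{Plug-in qEHVI} Given an $\F_n$-measurable finite set $Y_n\subset\R^m$ and reference point $r_n$, the qEHVI acquisition function is
\[
\alpha_n(X)=\E_n[\HV(Y_n\cup f(X),r_n)-\HV(Y_n,r_n)].
\]
Put $U_n=\{u:u\ge r_n\}\setminus\Dom(Y_n)$. The \emph{gain} from adding a design $x$ to a collection $B$ of designs is
\[
\alpha_n(x\mid B)=\E_n\vol\{u\in U_n\setminus\Dom f(B): u\le f(x)\}.
\]
After the initial stage, we require
\begin{equation}\label{eq:policy}
\alpha_n(x_{n,i}\mid B_{n,i})=\max_{x\in\X}\alpha_n(x\mid B_{n,i}),\qquad i=1,\dots,q.
\end{equation}
The \emph{context} $B_{n,i}$ of position $i$ consists of all other entries of $X_n$ under \emph{joint} selection, and of the earlier entries under \emph{greedy} selection. Every maximizer of $\alpha_n$ satisfies the joint version. Ties may be broken arbitrarily, using the data and independent randomness. We call the policy \emph{plug-in qEHVI} if, almost surely, $Y_n$ and $r_n$ stay in a bounded set, which may depend on the run.

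\paragraph{Posterior-mean qEHVI} The benchmark of \citet{astudillo2024} takes $Y_n=\mu_n(S_n)$ and lets $r_n$ be the coordinatewise minimum of $Y_n$. We call this \emph{posterior-mean qEHVI}, and we also allow $r_n=0$. It is a plug-in policy, because $\|\mu_n\|_\infty\le\E_n\|f\|_\infty$ and the right side converges almost surely.

\subsection{Theoretical analysis}

Our first result shows that consistency depends on how the number of trade-offs compares with the query size. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass} holds and that queries are chosen by plug-in qEHVI. The following hold almost surely.
\begin{enumerate}
\item[(a)] If the Pareto front has at least $q$ points and some design is strictly dominated, then
\[
\limsup_{n\to\infty}\ \sup_{x\in\X}\ \prob_n(x\in\X_f^*)<1 .
\]
\item[(b)] If every $q$-tuple of designs has two entries with comparable objective vectors, then $p_n$ converges weakly to a law concentrated on $\{f+c:c\in\R^m\}$. For finite $\X$, it follows that $\prob_n(x\in\X_f^*)\to\mathbf 1\{x\in\X_f^*\}$ for each $x$.
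\end{enumerate}
\end{theorem}

When $m\ge2$ and $|\X|>q$, the condition in (a) holds on a nonempty open set of functions. It therefore has positive probability in both examples following Assumption~\ref{ass}, whose priors have full support. By Fatou's lemma, no recommendation rule applied to the collected data can then name even one Pareto-optimal design with probability tending to one.

Part (b) shows that $q$ cannot be replaced by $q-1$ in (a): take $q-1$ incomparable designs lying above a chain formed by the others. Its condition always holds when $m=1$. Under Assumption~\ref{ass}, the failure therefore cannot be obtained by a reduction to one objective.

Theorem~\ref{thm:general} concerns what the posterior learns. Our main result concerns the designs that the DM gets to see.

\begin{theorem}\label{thm:tail}
Let $m\ge2$ and $\X=\{1,\dots,K\}$, and let the values $f_j(x)$ be independent standard normal variables. Suppose that queries are chosen by posterior-mean qEHVI, and let $N=|S_\infty|$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon,m,q,n_0$ and the $\lambda_j$, such that
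\[
\prob(N\ge k)\le C_\varepsilon\,k^{-m+\varepsilon}\qquad\text{for all }K,k\ge1 .
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:tail}, as $K\to\infty$ with the other parameters fixed,
\[
\E N=O(1),\qquad \prob(S_\infty\cap\X_f^*\ne\emptyset)=\Theta\Big(\frac{(\log K)^{m-1}}{K}\Big),\qquad \E\HV(f(S_\infty),0)=\Theta(1).
\]
In contrast, DSTS and uniform sampling almost surely show every design, and so attain $\E\HV(f(\X),0)=\Theta((\log K)^{m/2})$.
\end{corollary}

The proof of Theorem~\ref{thm:tail} compares two scales. Once $k$ designs have been shown, a new design can be the best choice for a position only if its gain is at most about $1/k$. Otherwise, a design that has survived its comparisons would be better. However, the common level of the shown designs still has standard deviation $1/\sqrt k$, which gives a gain of roughly that order to any part of the estimated front that the query leaves uncovered. Exploration can thus continue only while $q-1$ designs nearly dominate the whole range of $k$ Gaussian vectors. A covering inequality for simplices shows that this happens at all scales up to $k$ with probability at most $k^{-m+o(1)}$.

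\subsection{Discussion}

Theorem~\ref{thm:general}(a) rules out two natural repairs. The first is the device that \citet{astudillo2024} use for DSTS, in which one entry of the query is sometimes replaced by a fixed design $x_{\mathrm{ref}}$. Our proof still applies, provided that some design other than $x_{\mathrm{ref}}$ is strictly dominated.

The second is to discard the incumbents by taking $Y_n=\emptyset$ with a fixed reference point. By the scalarization identity of \citet{golovin2020}, $\alpha_n$ is then proportional to the expected utility of the best option in the query, averaged over random hypervolume scalarizations. This is a direct multi-objective analogue of qEUBO \citep{astudillo2023}, and it is a plug-in policy. Its inconsistency gives a concrete obstacle to extending qEUBO, a difficulty noted in the conclusion of \citet{astudillo2024}.

The loss in Corollary~\ref{cor} disappears if $\mu_n(S_n)$ is replaced by the random set $f(S_n)$ inside the expectation, as in qNEHVI. Shown designs then have zero gain and unshown designs have positive gain, so every design is shown.

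\section{Conclusion}

We showed that the inconsistency of plug-in qEHVI extends from a four-point prior to standard Gaussian priors, whenever the front can fill a query and some design is strictly dominated. For independent Gaussian designs and at least two objectives, an infinite run of posterior-mean qEHVI is worth only a constant number of random draws by the measures in Corollary~\ref{cor}.

These results suggest an explanation for the experiments of \citet{astudillo2024}, but they do not cover the variational inference and hyperparameter fitting used there. Assumption~\ref{ass} excludes the squared exponential kernel on a continuum. The hypervolume bound is proved only for the independent prior, and extending it to stationary kernels on large domains is a natural next step. We also do not know whether the tail exponent $m$ in Theorem~\ref{thm:tail} is optimal, although the orders in Corollary~\ref{cor} are.

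\appendix
\section{Proofs of theoretical results}\label{app}

Besides textbook facts on Gaussian measures and martingales, we use three published results.
\begin{enumerate}
\item[(F1)] If $\xi$ has a smooth density $e^{-V}$ on $\R^d$ with $\nabla^2V$ positive definite, and $\ell$ is linear, then $\Var\ell(\xi)\le\E\sup_{h\neq0}\ell(h)^2/(h^\top\nabla^2V(\xi)h)$ \citep{bl1976}.
\item[(F2)] Linear images of log-concave laws are log-concave. A real log-concave variable $\xi$ with standard deviation $\sigma$ satisfies $\prob(\xi\ge\E\xi)\ge1/e$ and $\prob(|\xi-\E\xi|>t\sigma)\le e^{1-t}$ \citep[Section 5]{lv2007}.
\item[(F3)] For nonnegative random variables $Z_n$ and $s\ge1$, $\|\sum_n\E_nZ_n\|_{L^s}\le s\|\sum_nZ_n\|_{L^s}$. This is the dual form of Doob's inequality \citep{bdg1972}.
\end{enumerate}

The posterior is a product $p_n=\bigotimes_jp_{n,j}$. Relative to the prior, $p_{n,j}$ has density proportional to $e^{-\Lambda_{n,j}}$, where $\Lambda_{n,j}$ is the sum of the negative log-likelihoods of rounds $t<n$. At a function $g$, the second derivative of the term for round $t$ in direction $h$ is
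\[
\lambda_j^{-2}\sum_{i<i'}\pi_i\pi_{i'}\big(h(x_{t,i})-h(x_{t,i'})\big)^2,
\]
where the $\pi_i$ are the probabilities \eqref{eq:lik} under $g$. Let $\osc_t(h)$ be the maximum minus the minimum of $h$ on $X_t$. If $|g|\le M$ on $X_t$, this derivative lies in
\begin{equation}\label{eq:curv}
\big[\,\kappa_j(M)\osc_t(h)^2,\ \lambda_j^{-2}\osc_t(h)^2\,\big],\qquad \kappa_j(M)=(q\lambda_j)^{-2}e^{-4M/\lambda_j}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $p_\infty$ be the conditional law of $f$ given $\sigma(\bigcup_n\F_n)$. Martingale convergence, applied to a countable convergence-determining family, shows that $p_n\to p_\infty$ weakly on $C(\X)^m$ almost surely. In particular, $p_\infty$ is a product measure. Almost surely, we also have $\sup_n\E_n\|f\|_\infty^{2m}<\infty$ and $f\in\operatorname{supp}p_\infty$. Fix a run with these properties on which $Y_n$ and $r_n$ are bounded. We write $g$ for a draw from a posterior, and keep $f$ for the true function.

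Let $\|\cdot\|_j$ be the Hilbert norm on $H$ for objective $j$, and define
\[
Q_n(h)=\sum_{t<n}\osc_t(h)^2,\qquad H_\infty=\{h\in H:\sup_nQ_n(h)<\infty\}.
\]
The space $H_\infty$ contains the constants. Call the run \emph{identifying} if it contains nothing else. The first two lemmas hold for every policy.

\begin{lemma}\label{lem:learn}
(i) If $h\in H_\infty$ and $t\in\R$, then adding $th$ to every objective maps sets of positive $p_\infty$-measure to sets of positive $p_\infty$-measure. (ii) If $h(x)=h(y)$ for all $h\in H_\infty$, then $g(x)-g(y)=f(x)-f(y)$ for all $g\in\operatorname{supp}p_\infty$.
\end{lemma}

\begin{proof}
(i) Write $p=p_{n,j}$ and $\Lambda=\Lambda_{n,j}$, and let $p^t$ be the translate of $p$ by $th$. The linear terms in the Cameron--Martin formulas for $t$ and $-t$ cancel, so
\begin{align*}
\mathrm{KL}(p\,\|\,p^t)+\mathrm{KL}(p\,\|\,p^{-t})&=t^2\|h\|_j^2+\int\big[\Lambda(g+th)+\Lambda(g-th)-2\Lambda(g)\big]\,p(dg)\\
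&\le t^2\big(\|h\|_j^2+\lambda_j^{-2}Q_n(h)\big),
\end{align*}
by \eqref{eq:curv}. This is bounded in $n$. Relative entropy is nonnegative and jointly lower semicontinuous under weak convergence, so $p_{\infty,j}\ll p_{\infty,j}^t$ for every $t$. Taking products over $j$ gives (i).

(ii) For $c>0$ define
\[
v_n(c)=\sup\{(h(x)-h(y))^2: h\in H,\ \|h\|_j^2+cQ_n(h)\le1\}.
\]
This is nonincreasing in $n$ and $c$, and it is at most the prior variance $\bar v$ of $f_j(x)-f_j(y)$. Suppose that $v_n(c)\not\to0$. Then there are feasible $h_n$ with $|h_n(x)-h_n(y)|$ bounded away from zero. A subsequence converges weakly in $H$, hence pointwise, to some $h$. This $h$ has $Q_n(h)\le1/c$ for all $n$ and $h(x)\ne h(y)$, contrary to the hypothesis. Thus $v_n(c)\to0$.

On the finite set $S_n\cup\{x,y\}$, expand the centered prior process in an orthonormal basis of the span of the corresponding kernel sections. The coefficients are standard normal under the prior. Applying (F1) and \eqref{eq:curv} to their posterior gives, for each $M$,
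\[
\Var_n\big(f_j(x)-f_j(y)\big)\le v_n(\kappa_j(M))+\bar v\,\prob_n(\|f_j\|_\infty>M).
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that the variance tends to zero. Hence the continuous map $g\mapsto g_j(x)-g_j(y)$ is constant on $\operatorname{supp}p_\infty$, which contains $f$.
\end{proof}

\begin{lemma}\label{lem:dich}
If the run is identifying, then $\operatorname{supp}p_\infty\subset\{f+c:c\in\R^m\}$. Otherwise, $\limsup_n\sup_x\prob_n(x\in\X_f^*)<1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:learn}(ii). For the second, choose $M$ with $p_\infty(\|g\|_\infty<M)>0$. Take a nonconstant $h\in H_\infty$, scaled so that $\max h-\min h=4M$. By Lemma~\ref{lem:learn}(i), both open sets
\[
O_\pm=\{g:\|g_j\mp h\|_\infty<M\text{ for all }j\}
\]
have positive $p_\infty$-measure, so $\liminf_np_n(O_\pm)>0$. Every $x$ satisfies $\max h-h(x)\ge2M$ or $h(x)-\min h\ge2M$. In the first case $x$ is strictly dominated throughout $O_+$, and in the second throughout $O_-$. Therefore $\prob_n(x\in\X_f^*)\le1-\min\{p_n(O_+),p_n(O_-)\}$ for all $x$.
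\end{proof}

A \emph{limit query} is a subsequential limit of $(X_n)$ in the compact space $\X^q$. The next lemma is the only place where this proof uses the policy.

\begin{lemma}\label{lem:swap}
Let $(x_1,\dots,x_q)$ be a limit query, let $B$ be the context of its position $i$, and let $y\in\X$. If $g(x_i)\in\Dom g(B\cup\{y\})$ for $p_\infty$-almost every $g$, then $g(y)\in\Dom g(B\cup\{x_i\})$ for $p_\infty$-almost every $g$.
\end{lemma}

\begin{proof}
Choose $M$ such that $(M,\infty)^m\subset U_n\subset[-M,\infty)^m$ for all $n>n_0$. We have $\alpha_n(y\mid B_{n,i})\le\alpha_n(x_{n,i}\mid B_{n,i})$. Cancelling the volume common to the two gains yields
\begin{multline*}
\int\vol\big((M,\infty)^m\cap\Dom g(y)\setminus\Dom g(B_{n,i}\cup\{x_{n,i}\})\big)\,p_n(dg)\\
\le\int\vol\big([-M,\infty)^m\cap\Dom g(x_{n,i})\setminus\Dom g(B_{n,i}\cup\{y\})\big)\,p_n(dg).
\end{multline*}
Both integrands are jointly continuous in $g$ and the query, and are at most $(M+\|g\|_\infty)^m$. The moment bound lets us pass to the limit along the subsequence. The right side tends to zero by hypothesis.

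Let $A=\{g:g(y)\notin\Dom g(B\cup\{x_i\})\}$. The limiting integrand on the left is positive on $A\cap\{\min_jg_j(y)>M\}$, so this set is null. If $p_\infty(A)>0$, then $A\cap\{\min_jg_j(y)>M-t\}$ has positive measure for some $t$. Adding the constant $t$ maps this set onto the null set, contradicting Lemma~\ref{lem:learn}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) By Lemma~\ref{lem:dich}, it suffices to show that the run is not identifying. Suppose that it is. Then all $g\in\operatorname{supp}p_\infty$ have the same dominance relations as $f$.

We claim that every entry of a limit query is Pareto-optimal. Suppose that $x_i$ is not, and let $B$ be its context. If $f(x_i)\notin\Dom f(B)$, choose $y$ with $f(y)\ge f(x_i)$ and $f(y)\neq f(x_i)$. If $f(x_i)\in\Dom f(B)$, choose a Pareto-optimal $y$ with $f(y)\notin f(B)$, which exists because $|B|\le q-1$. In both cases $f(x_i)\in\Dom f(B\cup\{y\})$ and $f(y)\notin\Dom f(B\cup\{x_i\})$. This contradicts Lemma~\ref{lem:swap} and proves the claim.

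The strictly dominated designs form a nonempty open set, which contains the closure of some nonempty open set $O$. By the claim and compactness, only finitely many queries meet $O$. Assumption~\ref{ass} provides a nonzero $h\in H$ that vanishes outside $O$. It lies in $H_\infty$, and it is nonconstant because it vanishes on $\X_f^*$. This is a contradiction.

If entries are sometimes replaced by $x_{\mathrm{ref}}$ before being shown, the same argument applies to the limits of the unmodified queries, with $O$ chosen to avoid $x_{\mathrm{ref}}$.

(b) Take a limit query $(x_1,\dots,x_q)$. Each $h\in H_\infty$ is continuous and has $\osc_n(h)\to0$, so it is constant on this query. By Lemma~\ref{lem:learn}(ii), the differences between its entries equal their true values throughout $\operatorname{supp}p_\infty$.

Call position $i$ redundant if $f(x_i)\in\Dom f(B)$, where $B$ is its context. There are $l<i$ with $f(x_l)$ and $f(x_i)$ comparable. If $f(x_i)\le f(x_l)$, then $i$ is redundant. If $f(x_l)\le f(x_i)$, then $l$ is redundant under joint selection. Under greedy selection, Lemma~\ref{lem:swap} applied to position $l$ with $y=x_i$ shows that $i$ is redundant.

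At a redundant position, the hypothesis of Lemma~\ref{lem:swap} holds for every $y\in\X$. Hence $g_1(y)-g_1(x_1)\le\max_if_1(x_i)-f_1(x_1)$ for $p_\infty$-almost every $g$. By Lemma~\ref{lem:learn}(i), such a bound forces $h(y)=h(x_1)$ for all $h\in H_\infty$. The run is thus identifying, and Lemma~\ref{lem:dich} applies. For finite $\X$, martingale convergence gives $\prob_n(x\in\X_f^*)\to p_\infty(x\in\X_g^*)=\mathbf 1\{x\in\X_f^*\}$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}

Unshown designs have independent, identically distributed values that are independent of the data. We may therefore draw $f(1),\dots,f(K)$ independently in advance and assign $f(x)$ to the $x$-th distinct design shown. Then $S_n=\{1,\dots,k_n\}$, where $k_n=|S_n|$.

A round is \emph{exploring} if its query contains an unshown design. A design is \emph{dropped} if it first appears after the initial stage and wins no objective in that round. Let $\bar\Phi$ be the standard normal tail function, let $|\cdot|$ be the Euclidean norm, and put
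\[
\psi(u)=\prod_{j=1}^m\bar\Phi(u_j),\qquad c_0=(\bar\Phi(1)/e)^m,\qquad C=\sqrt{2q/c_0}.
\]

\begin{lemma}\label{lem:post}
For $n>n_0$, each $f_j(x)$ has a log-concave posterior law with variance at most one. Moreover, $r_n\le0$, and
\begin{equation}\label{eq:level}
\prob_n\big(f(x)\ge\mu_n(x)+k_n^{-1/2}\big)\ge c_0\qquad\text{for all }x\in S_n.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from convexity of $\Lambda_{n,j}$, (F1) and (F2). Let $L_j$ be the average of $f_j$ over $S_n$. The likelihood depends only on the centered values $f_j(x)-L_j$, $x\in S_n$. Under the posterior, $L_j$ is thus still $\mathcal N(0,1/k_n)$ and independent of them. Hence the posterior means sum to zero over $S_n$, and $r_n\le0$. The variable $f_j(x)-L_j$ is log-concave with mean $\mu_{n,j}(x)$, so it is at least this mean with probability at least $1/e$. Independently, $L_j\ge k_n^{-1/2}$ with probability $\bar\Phi(1)$. Multiplying over $j$ gives \eqref{eq:level}.
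\end{proof}

\begin{lemma}\label{lem:drop}
If $n>n_0$ and $k_n+q\le K$, then $X_n$ has distinct entries and contains no previously dropped design.
\end{lemma}

\begin{proof}
Fix a position with context $B$, and put $W=U_n\setminus\Dom f(B)$. There is an unshown design outside $B$, and its gain is $\E_n\int_W\psi$, which is positive and finite. Members of $B$ have zero gain, so the entries are distinct.

By induction on $n$, a dropped design $x$ has been shown exactly once. Given the data and the values of all other designs, the coordinates of $f(x)$ are independent. Relative to the standard normal law, coordinate $j$ has density proportional to
\begin{equation}\label{eq:ell}
\ell_j(v)=\frac1{A_j+e^{v/\lambda_j}},\qquad A_j=\sum_{y}e^{f_j(y)/\lambda_j},
\end{equation}
where $y$ runs over the other entries of that query. Since $\ell_j$ is strictly decreasing, the conditional probability that $f(x)\ge u$ is strictly less than $\psi(u)$ for every $u$. If $x\notin B$, then $W$ is determined by the conditioning. Integrating over $W$ shows that $x$ has a smaller gain than an unshown design.
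\end{proof}

Until the end of Lemma~\ref{lem:true}, fix $\eta\in(0,1/20)$, let $k$ be large, and assume $K\ge3k$. A quantity is \emph{negligible} if it is $O(k^{-s})$ for every $s$. All estimates are uniform in $K$ and $n$. Put $b=(\log k)^{2/3}$, so that $e^{O(b)}=k^{o(1)}$. Let $G$ be the event that $|f_j(x)|\le b$ for all $j$ and all $x\le3k$, and that
\begin{equation}\label{eq:count}
\#\{x\le i:f(x)\ge u\}\ge(1-k^{-\eta})\,i\,\psi(u)-k^{2\eta}\qquad\text{for all }u\in\R^m,\ k\le i\le2k .
\end{equation}
Call $x$ \emph{large} if $|f(x)|^2\ge2(1-5\eta)\log k$. Call it \emph{prominent} in round $n$ if $\prob_n(x\text{ is large})\ge c_0$.

\begin{lemma}\label{lem:typ}
Outside an event of negligible probability, the run is \emph{typical}, meaning that:
\begin{enumerate}
\item[(T1)] $\prob_n(G^c)\le k^{-3}$ for all $n$;
\item[(T2)] at least $k^{1-\eta/4}$ designs are dropped before any round with $k_n\ge k$;
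\item[(T3)] at most $k^{6\eta}$ of the designs $1,\dots,3k$ are ever prominent.
\end{enumerate}
\end{lemma}

\begin{proof}
(T1) The first condition in $G$ fails with probability at most $6mk\,e^{-b^2/2}$. For \eqref{eq:count}, first consider the grid of $u$ for which every $\bar\Phi(u_j)$ is a multiple of $k^{-2}$. A binomial variable with mean $a$ falls below $a-t$ with probability at most $e^{-t^2/(2a)}$. For $t=k^{-\eta}a+k^{2\eta}/2$ this is at most $e^{-k^\eta}$, and we take a union bound over the grid and over $i$. For general $u$, \eqref{eq:count} is trivial if some $\bar\Phi(u_j)<k^{-2}$. Otherwise, rounding $u$ up to the grid does not increase the count and lowers $i\psi(u)$ by at most $2m/k$. Thus $\prob(G^c)$ is negligible, and Doob's maximal inequality gives (T1).

(T2) Reaching $k_n\ge k$ takes at least $k/q-n_0$ exploring rounds after the initial stage. Condition on a value of $f$ in $G$. In each of these rounds the entries are distinct, so the first new design is dropped with probability at least $\prod_j(1+e^{2b/\lambda_j})^{-1}=k^{-o(1)}$, whatever the past. Comparison with a binomial variable and the same tail bound give (T2).

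(T3) Let $J$ be the number of designs $x\le3k$ that are ever prominent. Let $Z_n$ count those that are large and first become prominent in round $n$. Then $c_0J\le\sum_n\E_nZ_n$. Also, $\sum_nZ_n$ is at most the number of large designs among the first $3k$, which is binomial with mean $k^{5\eta+o(1)}$. By (F3), $\|J\|_{L^s}\le k^{5\eta+o(1)}$ for each fixed $s$. Hence $\prob(J>k^{6\eta})\le k^{-s\eta+o(1)}$ for each $s$.
\end{proof}

In the next two lemmas the run is typical and $n$ is an exploring round with $k\le k_n<2k$. Fix a position that holds an unshown design, let $B$ be its context, and put
\[
W=U_n\setminus\Dom f(B),\qquad \gamma=\E_n\int_W\psi(u)\,du .
\]
The gain of that design is $\gamma$, so \eqref{eq:policy} gives $\alpha_n(x\mid B)\le\gamma$ for every $x$.

\begin{lemma}\label{lem:gamma}
We have $\gamma\le k^{-1+3\eta}$.
\end{lemma}

\begin{proof}
We begin with two properties of $U_n$. By (T1) and Chebyshev's inequality, $|\mu_{n,j}(x)|\le b+2$ on $S_n$. Hence $U_n\subset\Omega:=[-b-2,\infty)^m$, and $I:=\int_\Omega\psi\le(b+3)^m$. Next, (T1) and \eqref{eq:count} at $u=0$ show that some $x_0\in S_n$ has $\prob_n(f(x_0)\ge0)\ge2^{-m-1}>C^{-2}$. Chebyshev's inequality gives $\mu_n(x_0)\ge-C$. Thus every $u\in U_n$ has a coordinate $u_j>-C$.

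Let $x$ be a dropped design, with $\ell_j$ as in \eqref{eq:ell}. Let $Z$ be standard normal, and in this paragraph take expectations over $Z$ only. Put $a=\E[\ell_j(Z)\mid Z\ge-C]$, so that $a\le\ell_j(-C)$. For $u_j>-C$, monotonicity gives $\E[\ell_j(Z)\mid Z\ge u_j]\le a$, while
\[
\E\,\ell_j(Z)\ge a\Big[1+\bar\Phi(C+1)\Big(\frac{\ell_j(-C-1)}{\ell_j(-C)}-1\Big)\Big].
\]
If the designs shown with $x$ have all values at most $b$, then $A_j\le qe^{b/\lambda_j}$ and the bracket is at least $1+k^{-o(1)}$. In that case, the conditional probability that $f(x)\ge u$, given the other designs, is at most $(1-k^{-\eta/4})\psi(u)$ for all $u\in U_n$. It is at most $\psi(u)$ in any case.

Since $x\notin B$ by Lemma~\ref{lem:drop}, we obtain $\alpha_n(x\mid B)\le(1-k^{-\eta/4})\gamma+k^{-3}I$. Together with (T2), this gives
\begin{equation}\label{eq:upper}
\sum_{x\in S_n}\alpha_n(x\mid B)\le(k_n-k^{1-\eta/2})\gamma+1 .
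\end{equation}

The left side of \eqref{eq:upper} equals $\E_n\int_W\#\{x\le k_n:f(x)\ge u\}\,du$. On $G$, the integrand is at least $(1-k^{-\eta})k_n\psi(u)-\min\{k_n\psi(u),k^{2\eta}\}$. Splitting $\Omega$ according to whether $u\le b$ gives
\[
\int_\Omega\min\{k_n\psi,k^{2\eta}\}\le k^{2\eta}(2b+2)^m+2km(b+3)^{m-1}\int_b^\infty\bar\Phi=k^{2\eta+o(1)} .
\]
Ignoring $G^c$ costs at most $2k\cdot k^{-3}I$. Hence the left side of \eqref{eq:upper} is at least $(1-k^{-\eta})k_n\gamma-k^{2\eta+o(1)}$. Comparing the two bounds yields $(k^{1-\eta/2}-2k^{1-\eta})\gamma\le k^{2\eta+o(1)}$, which proves the lemma.
\end{proof}

Define
\[
\Sigma_k=\{v\in\R^m:v\ge0,\ |v|^2=2(1-4\eta)\log k\}.
\]

\begin{lemma}\label{lem:means}
For every $v\in\Sigma_k$, some shown, prominent design $y\in B$ has $v\le\mu_n(y)+C$.
\end{lemma}

\begin{proof}
Any design $x$ with $v\le\mu_n(x)+C$ is shown, since unshown designs have mean zero and $|v|>C\sqrt m$. It is also prominent. Indeed, by \eqref{eq:level}, with posterior probability at least $c_0$ we have $f(x)\ge v-C$, and then $|f(x)|\ge|v|-C\sqrt m$.

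Suppose that no $y\in B$ has $v\le\mu_n(y)+C$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:free}
\prob_n(u\in\Dom f(B))\le q/C^2=c_0/2\qquad\text{for all }u\ge v.
\end{equation}
If $v+1\in U_n$, then $v+[1,2]^m\subset U_n$, and so $\gamma\ge\frac12\psi(v+2)=k^{-1+4\eta-o(1)}$. This contradicts Lemma~\ref{lem:gamma}. Since $v\ge0\ge r_n$, it follows that $v+1\in\Dom(Y_n)$.

Let $\mathbf e$ be the last coordinate vector. For $w\in[0,1]^{m-1}\times\{0\}$, the ray $\{v+w+t\mathbf e:t\ge0\}$ starts in $\Dom(Y_n)$ and has a last point $u(w)$ in that set. The set
\[
A=\{u(w)+t\mathbf e: w\in[0,1]^{m-1}\times\{0\},\ 0<t\le k_n^{-1/2}\}
\]
lies in $U_n$ and has volume $k_n^{-1/2}$. For each $u=u(w)+t\mathbf e$ in $A$, some $x\in S_n$ has $\mu_n(x)\ge u(w)\ge v$, and this $x$ is prominent. By \eqref{eq:level} and \eqref{eq:free}, $\prob_n(f(x)\ge u,\ u\in W)\ge c_0/2$. Integrating over $A$, and using (T3) and Lemma~\ref{lem:gamma}, we get
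\[
\frac{c_0}{2\sqrt{2k}}\le\sum_{x\in S_n\text{ prominent}}\alpha_n(x\mid B)\le k^{6\eta}\gamma\le k^{-1+9\eta}.
\]
This is false for large $k$, because $9\eta<1/2$.
\end{proof}

We next pass from posterior means to true values. Let $E_k$ be the event that some $B\subset\{1,\dots,2k\}$ with $|B|\le q-1$ satisfies $\Sigma_k\subset\Dom(f(B)+C+1)$.

\begin{lemma}\label{lem:true}
The probability of $\{N\ge2k\}\setminus E_k$ is negligible.
\end{lemma}

\begin{proof}
Call a design \emph{mature} in round $n$ if it has appeared in more than $\sqrt k$ earlier exploring rounds. Let $\tau$ be the first round $n$ in which $k_n<2k$, $\prob_n(G^c)\le k^{-3}$, and some set $B'$ of at most $q-1$ mature designs has $\Sigma_k\subset\Dom(\mu_n(B')+C)$. This is a stopping time.

On a typical run with $N\ge2k$, at least $k/q-1$ exploring rounds have $k\le k_n<2k$. A design appears in at most $\sqrt k+1$ exploring rounds while immature. By (T3), at most $k^{6\eta}(\sqrt k+1)=o(k)$ of these rounds contain a design that is prominent and immature. Applying Lemma~\ref{lem:means} to one of the remaining rounds shows that $\tau<\infty$.

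Now condition on $\F_n$ on the event $\{\tau=n\}$, fix $B'$ as above, and take $y\in B'$. In each exploring round after its first appearance in which $y$ took part, it was compared with a design that was new in that round. This gives distinct designs $z_1,\dots,z_R$, from distinct rounds, with $R\ge\sqrt k-1$. Let $V$ be the negative log posterior density of $f_j$, and let $\kappa=\min\{1,\kappa_j(b)\}=k^{-o(1)}$. On $G$, \eqref{eq:curv} gives
\[
h^\top\nabla^2V\,h\ge\sum_{l=1}^R\big[h(z_l)^2+\kappa\,(h(y)-h(z_l))^2\big]\ge\tfrac12\kappa R\,h(y)^2 .
\]
Off $G$, the left side is still at least $h(y)^2$. By (F1), $\Var_nf_j(y)\le2/(\kappa R)+k^{-3}\le k^{-1/3}$. By (F2), $\prob_n(|f_j(y)-\mu_{n,j}(y)|>1)\le\exp(1-k^{1/6})$. Summing over $y$ and $j$ gives $\prob(\tau<\infty,\,E_k^c)\le qm\exp(1-k^{1/6})$. Lemma~\ref{lem:typ} completes the proof.
\end{proof}

It remains to bound the probability that the events $E_k$ hold at many scales at once. For $a\in\R^m$ and $s\le\sum_ja_j$, define the simplex
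\[
\nabla(a,s)=\Big\{z\in\R^m:z\le a,\ \sum_jz_j\ge s\Big\},
\]
and call $\sum_ja_j-s$ its \emph{size}. Its diameter in the maximum norm is at most its size. Let $\Delta_s=\{z\ge0:\sum_jz_j=s\}$. The merging step in the next proof is an elementary device for covering by homothets, in the spirit of \citet{goodman1945}.

\begin{lemma}\label{lem:geom}
Let $m\ge2$ and let $T\ge4(q+1)^2$ be an integer. Consider a finite family of simplices $\nabla(a,s)$ such that each $\Delta_{t/T}$, $t=1,\dots,T$, is covered by at most $q$ members. Then the total size is at least $m-\varepsilon_T$, where $\varepsilon_T=4m^2(3q+4)/\log T$.
\end{lemma}

\begin{proof}
Distances are in the maximum norm. We may assume that the total size $\sigma$ is at most $m$. Let $n(\delta)$ count the members of size greater than $\delta$. Since $\int_0^\infty n(\delta)\,d\delta=\sigma$, some $\delta\in[T^{-1},T^{-1/2}]$ has $\delta\,n(\delta)\le2m/\log T$. Call these $n(\delta)$ members big.

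Take a point of the solid simplex $\Delta=\{z\ge0:\sum_jz_j\le1\}$. Raising its first coordinate by at most $(2q+3)\delta$ moves it to some $\Delta_{t/T}$ with $t/T\ge2(q+1)\delta$. This set is convex, and it has diameter $t/T$ because $m\ge2$. It therefore contains a segment of length $(q+1)\delta$ starting at the new point. At most $q$ members of size at most $\delta$ cannot cover this segment, so it meets a big member. Thus every point of $\Delta$ is within $\rho=(3q+4)\delta$ of a big member.

Replace each big $\nabla(a,s)$ by $\nabla(a+\rho,s-m\rho)$ and discard the other members. The new family covers $\Delta$ and has total size at most $\sigma+2m\rho\,n(\delta)\le\sigma+\varepsilon_T$.

If $\nabla(a,s)$ and $\nabla(a',s')$ share a point $z$, both lie in $\nabla(a+a'-z,\ s+s'-\sum_jz_j)$, whose size is the sum of their sizes. Merge intersecting pairs in this way until the members are disjoint. They are closed and $\Delta$ is connected, so a single member $\nabla(a,s)$ contains $\Delta$. It has $a\ge1$ and $s\le0$, and hence size at least $m$. Therefore $\sigma+\varepsilon_T\ge m$.
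\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Fix $T$ and $\eta$, and let $k$ be large. We may assume $k\le K$. Put $k^{(t)}=\lfloor k^{t/T}/3\rfloor$ for $t=1,\dots,T$. By Lemma~\ref{lem:true},
\[
\prob(N\ge k)\le\prob\Big(\bigcap_{t=1}^TE_{k^{(t)}}\Big)+O(k^{-m}).
\]
Define
\[
a_j(x)=\min\Big\{1,\ \frac{((f_j(x)+C+1)^+)^2}{2\log k}\Big\},
\]
and let $\hat a_j(x)$ be $a_j(x)+5\eta$ rounded up to a multiple of $\eta$. The vectors $\hat a(x)$ are independent and take values in a finite set that does not depend on $k$. For each $a$ in this set, the Gaussian tail bound gives
\begin{equation}\label{eq:ld}
\prob(\hat a(x)=a)\le k^{-\sum_ja_j+6m\eta+o(1)} .
\end{equation}

Suppose that all the events $E_{k^{(t)}}$ hold, with witnessing sets $B_t$. The map $v\mapsto(v_j^2/(2\log k))_j$ sends $\Sigma_{k^{(t)}}$ onto $\Delta_{s'}$, where $t/T-5\eta\le s'\le t/T$. Hence $\Delta_{s'}\subset\Dom a(B_t)$. Scaling a point of $\Delta_{t/T}$ down to $\Delta_{s'}$ changes each coordinate by at most $5\eta$, so $\Delta_{t/T}\subset\Dom\hat a(B_t)$.

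For $y\in\bigcup_tB_t$, let $s_y$ be the least $t/T$ with $y\in B_t$, so that $y\le k^{s_y}$. Keep only those $y$ with $\sum_j\hat a_j(y)\ge s_y$, since the others dominate no point of any $\Delta_{t/T}$ for which they are used. The simplices $\nabla(\hat a(y),s_y)$ satisfy the hypothesis of Lemma~\ref{lem:geom}.

We have thus found distinct designs $y_1,\dots,y_L$, with $L\le qT$, and a list of pairs $(a^l,s_l)$ such that
\[
y_l\le k^{s_l},\qquad \hat a(y_l)=a^l,\qquad \sum_{l=1}^L\Big(\sum_ja^l_j-s_l\Big)\ge m-\varepsilon_T .
\]
The number of possible lists does not depend on $k$. For each list, there are at most $\prod_lk^{s_l}$ choices of the designs. A union bound with \eqref{eq:ld} gives
\[
\prob(N\ge k)\le k^{-m+\varepsilon_T+6mqT\eta+o(1)},
\]
uniformly in $K$. Choose $T$ with $\varepsilon_T\le\varepsilon/3$, and then $\eta$ with $6mqT\eta\le\varepsilon/3$. This proves the bound for large $k$, and $C_\varepsilon$ absorbs the remaining values.
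\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Since $m\ge2$, Theorem~\ref{thm:tail} gives $\prob(N\ge k)=O(k^{-3/2})$ uniformly in $K$. Hence $\E N=O(1)$.

With designs labeled in order of appearance, the responses before design $x$ is first shown involve only designs with smaller labels. The event $\{N\ge x\}$ is therefore independent of $(f(y))_{y\ge x}$. Let $\beta_i$ be the probability that the first of $i$ independent standard Gaussian vectors is Pareto-optimal among them. It is nonincreasing in $i$, and $\beta_i=\Theta((\log i)^{m-1}/i)$ \citep{bns1966}. A Pareto-optimal design $x$ is in particular Pareto-optimal among $x,\dots,K$. Thus
\[
\beta_K\le\prob(S_\infty\cap\X_f^*\neq\emptyset)\le\sum_{x\le K/2}\prob(N\ge x)\,\beta_{K-x+1}+\prob(N>K/2)=O(\beta_K).
\]
The same independence and the subadditivity of hypervolume give
\[
(2\pi)^{-m/2}\le\E\HV(f(S_\infty),0)\le\sum_x\prob(N\ge x)\,\E\prod_jf_j(x)^+=(2\pi)^{-m/2}\,\E N .
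\]

Next, $\HV(f(\X),0)\le\prod_j\max_xf_j(x)^+$, which has mean $O((\log K)^{m/2})$. A given design exceeds $\sqrt{(\log K)/m}$ in all objectives with probability $K^{-1/2-o(1)}$. Some design does so with probability tending to one, which gives the matching lower bound.

Uniform sampling clearly shows every design. DSTS chooses each entry by maximizing a random augmented Chebyshev scalarization of a posterior sample. It therefore picks $x$ whenever $x$ strictly dominates all other designs in that sample. Return to the original labels, and let $M_x$ be the coordinatewise maximum of $f$ over the designs other than $x$. While $x$ is unshown, this event has probability $\E_n\psi(M_x)$, which is a martingale with an almost surely positive limit. By the conditional Borel--Cantelli lemma, $x$ is eventually shown.
\end{proof}

\end{document}
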